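\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Optimal Oracle Complexity of Frank-Wolfe Methods\\ for Convex Abs-smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many linear minimizations and how many subgradients are needed to minimize a convex abs-smooth function with $s$ switching variables over a compact convex set. Let $\kappa=\gamma D^2/\varepsilon$, where $\gamma$ is the error constant of the abs-linearization, $D$ is the diameter of the set, and $\varepsilon$ is the accuracy. We show that $\cO(\kappa)+\tO(s)$ ordinary linear minimizations suffice. Thus nonsmoothness only adds a term to the complexity of the smooth Frank-Wolfe algorithm, and no piecewise linear subproblem has to be solved. The same method evaluates $\tO(s+\sqrt{s\kappa})$ subgradients, and it keeps this count when the function is a black box with unknown kinks. Both bounds are independent of the dimension, and we prove matching lower bounds. We also disprove the conjecture that the Abs-Smooth Frank-Wolfe algorithm converges to a first-order minimal point when its subproblems are solved locally.
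\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the problem
\begin{equation}
\label{e:p}
f_*=\min_{x\in C}f(x),
\end{equation}
where $f\colon\R^n\to\R$ is convex and $C\subset\R^n$ is a compact convex set of diameter at most $D$. The set is given by a point $x_0\in C$ and a \emph{linear minimization oracle} (LMO), which maps $g\in\R^n$ to a point of $\argmin_{v\in C}\ip gv$. For smooth $f$, the Frank-Wolfe algorithm reaches accuracy $\varepsilon$ with $\cO(1/\varepsilon)$ LMO calls \cite{FW56,Ja13}, and $\cO(1/\sqrt\varepsilon)$ gradients are enough \cite{LZ16}. If $f$ is only Lipschitz continuous, both counts deteriorate to $\Theta(1/\varepsilon^2)$ in high dimension \cite{AN23,La13,NY83,TJNO20}.

Many nonsmooth objectives are \emph{abs-smooth}, meaning that they are evaluated with smooth operations and $s$ absolute values. Kreimeier, Pokutta, Walther and Woodstock \cite{KPWW23} showed that such functions admit the iteration bound of the smooth nonconvex case, provided that the LMO is replaced by the global minimization of a piecewise linear model. They ended with three questions about their Abs-Smooth Frank-Wolfe algorithm (ASFW). Do the step sizes $2/(t+2)$ give the rate $\cO(1/t)$? How does the complexity depend on $s$? Is it enough to minimize the model locally?

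For convex $f$, the first question was answered in \cite{TPW26}, assuming nearly global solutions of the subproblems. Similar rates for fully composite problems, also with a stronger oracle, appear in \cite{VDJF23}. These results count subproblems, so they leave open what nonsmoothness actually costs. The model may have $2^s$ pieces, and it may be nonconvex even when $f$ is convex.

In this article we determine that cost. Let $\gamma$ be the error constant of the model, put $\kappa=\gamma D^2/\varepsilon$, and let $\tO$ hide logarithmic factors. Our results are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & LMO calls & subgradients\\
\midrule
with abs-linearizations (Theorem~\ref{t:main}) & $\cO(\kappa)+\tO(s)$ & $\tO(s+\sqrt{s\kappa})$\\
black box (Theorem~\ref{t:main}) & $\tO(s\kappa+s^2)$ & $\tO(s+\sqrt{s\kappa})$\\
lower bound (Theorem~\ref{t:lower}) & $\Omega(\kappa+s)$, even if $f$ is known & $\Omega(s+\sqrt{s\kappa})$, black box\\
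\bottomrule
\end{tabular}
\end{center}
The dimension does not enter these bounds, and the Lipschitz constant enters only through logarithms. By the first row, the leading term of the LMO complexity is the one of the smooth case and does not depend on $s$. The second row uses nothing but values and subgradients of $f$. For fixed $s$ it has the smooth rates $\tO(1/\varepsilon)$ and $\tO(1/\sqrt\varepsilon)$ without being told where the kinks are. The third question of \cite{KPWW23} has a negative answer, even for a linear function (Example~\ref{ex:local}).

Related structure has been exploited outside the Frank-Wolfe setting. The distinction between smooth and nonsmooth directions at a point comes from $\mathcal{VU}$-theory \cite{LOS00}. The black-box method of \cite{DJ25} converges nearly linearly close to a suitably structured minimizer. The bounds of \cite{ZS25} are global, but they grow with the number of smooth pieces, which here can be exponential in $s$. Cutting-plane methods have been applied to problems with a fixed low-dimensional block \cite{FG26,G21} or with low-dimensional gradient structure \cite{Gl26}. They also give LMO bounds which are logarithmic in $1/\varepsilon$ but depend on $n$ \cite{Log27}. In our setting the nonsmooth directions vary from point to point, and the subgradients may span $\R^n$.

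The rest of this section recalls abs-smooth functions and isolates the one property that we use. Section~\ref{sec:algo} presents the algorithm and its convergence theory. Its subproblem is solved in Section~\ref{sec:sub}, which is the core of the proof. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:final} lists what remains open.

\subsection{Abs-smooth functions}

\begin{definition}[cf.\ \cite{Gr13,KPWW23}]
A function $f\colon\R^n\to\R$ is \emph{abs-smooth with $s$ switching variables} if it is evaluated by
\[
z=F(x,z,|z|)\in\R^s,\qquad f(x)=\varphi(x,z),
\]
where $F$ and $\varphi$ have locally Lipschitz derivatives and $F_i$ involves $z_j$ and $|z_j|$ only for $j<i$.
\end{definition}

We always assume $s\ge1$. By the identity $\max(a,b)=(a+b+|a-b|)/2$, a maximum of $s$ smooth functions is abs-smooth with $s$ switching variables. Other examples are exact penalty functions for smooth constraints and sums of absolute residuals.

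\subsection{The abs-linearization}

Let $Z$, $M$, $L$ be the Jacobians of $F$ with respect to its three arguments at $(x,z,|z|)$. The \emph{abs-linearization} of $f$ at $x$ is
\begin{equation}
\label{e:lin}
\Delta f(x;d)=\ip{\nabla_x\varphi}{d}+\ip{\nabla_z\varphi}{\Delta z},\qquad
\Delta z=Zd+M\Delta z+L\big(|z+\Delta z|-|z|\big).
\end{equation}
By \cite[Proposition~1]{Gr13}, for $x$ and $d$ in bounded sets there is a $\gamma>0$ such that
\begin{equation}
\label{e:approx}
|f(x+d)-f(x)-\Delta f(x;d)|\le\gamma\|d\|^2 .
\end{equation}
We need only the following consequence.

\begin{definition}
A function $f$ is of \emph{type $(k,G,\gamma)$} on $C$ if for every $x\in C$ there is an orthogonal projector $P_x$ of rank at most $k$ with
\begin{equation}
\label{e:type}
f(x+d)\le f(x)+G\|P_xd\|+\gamma\|d\|^2\qquad\text{for all }d\in\R^n .
\end{equation}
\end{definition}

\begin{lemma}
\label{l:type}
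Let $f$ be abs-smooth with $s$ switching variables, and let \eqref{e:approx} hold for all $x\in C$ and $d\in\R^n$. Let $G$ be a common Lipschitz constant of the functions $\Delta f(x;\cdot)$, $x\in C$. Then $f$ is of type $(s+1,G,\gamma)$ on $C$.
\end{lemma}

\begin{proof}
Let $P_x$ project onto the span of $\nabla_x\varphi$ and the rows of $Z$. By \eqref{e:lin}, $\Delta f(x;d)=\Delta f(x;P_xd)\le G\|P_xd\|$. Now apply \eqref{e:approx}.
\end{proof}

The estimate \eqref{e:approx} holds for all $d$ if, for example, $f$ is a piecewise linear function of a map with Lipschitz Jacobian. The next remark shows that our results also cover every other convex abs-smooth function, with a larger $\gamma$.

\begin{remark}
Suppose that $f$ is convex and \eqref{e:type} is known only for $\|d\|\le3D$. Put $H=GD+\gamma D^2$ and $w(x)=f(x_0)+H(3\|x-x_0\|^2/D^2-15)$. On the ball $\|x-x_0\|\le3D$ we have $-G\|x-x_0\|\le f(x)-f(x_0)\le9H$. Hence $w>f$ near its boundary, and $w\le f$ for $\|x-x_0\|\le2D$. Let $\tilde f$ equal $\max(f,w)$ on this ball and $w$ outside. Then $\tilde f$ is convex and agrees with $f$ within distance $D$ of $C$. For $x\in C$ and $\|d\|>D$ it satisfies $\tilde f(x+d)-f(x)\le13H\|d\|^2/D^2$. So $\tilde f$ is of type $(k,G,13(\gamma+G/D))$.
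\end{remark}

A \emph{subgradient evaluation} at $y\in\R^n$ returns $f(y)$ and one element of $\partial f(y)$. As in \cite{TJNO20}, the point $y$ may be infeasible. For positive definite $A$ we write $\|d\|_A^2=d^\top Ad$. All constants hidden in $\cO(\cdot)$ are absolute.

\section{A Frank-Wolfe algorithm for convex abs-smooth functions}
\label{sec:algo}

\subsection{Motivating the algorithm}

ASFW sets $x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_t$, where $v_t$ minimizes $\Delta f(x_t;\alpha_t(\cdot-x_t))$ over $C$. The inner solver of \cite{KPWW23} first minimizes over the closure of the signature domain of $x_t$, which is the polyhedron on which the switching variables of the model keep their signs. It stops at the first local minimizer that it finds. It was conjectured in \cite[Section~3.2]{KPWW23} that this suffices to reach a first-order minimal point.

\begin{example}[Local solutions do not suffice]
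\label{ex:local}
Let $C=[-1,1]$ and
\[
z_1=-2x-x^2,\qquad z_2=-\tfrac12(x^2+|z_1|),\qquad z_3=z_2+|z_2|,\qquad f(x)=x+z_3 .
\]
Since $z_2\le0$, we have $f(x)=x$. The model at $\bar x>0$ replaces $x^2$ by $2\bar xx-\bar x^2$, which gives
\[
f(\bar x)+\Delta f(\bar x;x-\bar x)=x+2\max\big\{0,\min\{x,\ \bar x^2-(1+2\bar x)x\}\big\}.
\]
Put $\bar x^+=\bar x^2/(1+2\bar x)>0$. The signature domain of $\bar x$ is $(\bar x^+,\infty)$. The model has slope $1$ there and slope $-1-4\bar x$ just to the left of $\bar x^+$. So for $x_t>0$ the first linear program already returns a local minimizer of the subproblem, and
\[
x_{t+1}=\max\{x_t^+,\ x_t-\alpha_t(1+x_t)\}>0 .
\]
For every $x_0>0$ and all step sizes, the iterates decrease to a limit in $[0,1]$. The only first-order minimal point is $-1$.
\end{example}

We therefore do not minimize the model at all, and use it at most to read off $P_x$. Algorithm~\ref{a:outer} keeps the Frank-Wolfe update with $\alpha_t=2/(t+2)$ and obtains $v_t$ from a strongly convex subproblem. This outer loop is a form of the contracting proximal method \cite{DN20}, with tolerances as in conditional gradient sliding \cite{LZ16}. The new part is the solution of the subproblem.

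\subsection{Optimality criterion: A gap from quadratic minorants}

Let $\psi\colon\R^n\to\R$ be $\mu$-strongly convex. A \emph{minorant} of $\psi$ is a quadratic function $q$ with Hessian $\mu I$ such that $q\le\psi$ on $C$. The \emph{gap} of a point $v\in C$ and a minorant $q$ is $\psi(v)-\min_{\R^n}q$. It is an upper bound on $\psi(v)-\min_C\psi$.

For $y,g\in\R^n$, $h\in\partial\psi(y)$ and $v\in\argmin_C\ip g\cdot$, the function
\begin{equation}
\label{e:minorant}
q_{y,g}(x)=\psi(y)+\ip h{x-y}+\ip g{v-x}+\tfrac\mu2\|x-y\|^2
\end{equation}
is a minorant. So is every convex combination of minorants. If $y\in C$ and $g=h$, the gap of $y$ and $q_{y,g}$ is the classical Frank-Wolfe gap $\ip h{y-v}$. At a kink we need the freedom to choose $g\ne h$.

\begin{proposition}[Cost of the subproblem]
\label{p:sub}
Let $\psi$ be $\mu$-strongly convex and of type $(k,G_0,\Gamma)$ on $C$, where $k\ge1$ and $\Gamma\ge\mu$. Let $\delta>0$ and
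\[
\Lambda_0=\log\Big(3+\frac{G_0^2}{\mu\delta}\Big),\qquad T=\Lambda_0\frac\Gamma\mu+k\Lambda_0^2 .
\]
A point and a minorant with gap at most $\delta$ can be found with $\cO(T)$ subgradient evaluations and either
\begin{enumerate}
\item[(i)] $\cO(\Lambda_0)$ projectors $P_x$ and $\cO(\Gamma D^2/\delta+T)$ LMO calls, or
\item[(ii)] no projector and $\cO\big(k\Lambda_0(\Gamma D^2/\delta+T)\big)$ LMO calls.
\end{enumerate}
\end{proposition}

The proof is given in Section~\ref{sec:sub}. In terms of subgradients, this is a global, nearly linear rate in which $k$ is added to the condition number.

\begin{algorithm}[ht]
\caption{Frank-Wolfe algorithm with quadratic minorants}
\label{a:outer}
\begin{algorithmic}[1]
\REQUIRE Point $x_0\in C$, accuracy $\varepsilon$, horizon $N$
\STATE $\mu=N^2\varepsilon/(2D^2)$, \ $\delta=N\varepsilon/4$, \ $W_t=t(t+1)/2$, \ $q_0=\frac\mu2\|\cdot-x_0\|^2$
\FOR{$t=0$ \textbf{to} $N-1$}
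\STATE $\alpha_t=2/(t+2)$, \ $\psi_t(v)=q_t(v)+W_{t+1}f\big((1-\alpha_t)x_t+\alpha_tv\big)-W_tf(x_t)$
\STATE Find $v_t\in C$ and a minorant $q_{t+1}$ of $\psi_t$ with gap at most $\delta$ (Proposition~\ref{p:sub})
\STATE $x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

\begin{theorem}[Oracle complexity]
\label{t:main}
Let $f$ be convex and of type $(s+1,G,\gamma)$ on $C$. For $\varepsilon>0$ put
\[
\kappa=\frac{\gamma D^2}\varepsilon,\qquad\Lambda=\log\Big(3+\kappa+\frac{GD}\varepsilon\Big),\qquad N=\Big\lceil\sqrt{\kappa/(s\Lambda)}\,\Big\rceil .
\]
Algorithm~\ref{a:outer} is deterministic and returns $x_N\in C$ with $f(x_N)-f_*\le\varepsilon$. It uses
\[
\cO\big(s\Lambda^2+\sqrt{s\kappa}\,\Lambda^{3/2}\big)
\]
subgradient evaluations and either
\begin{enumerate}
\item[(i)] $\cO(N\Lambda)$ projectors $P_x$ and $\cO(\kappa+s\Lambda^3)$ LMO calls, or
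\item[(ii)] no projector and $\cO(s\kappa\Lambda+s^2\Lambda^4)$ LMO calls.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $W_{t+1}\alpha_t=t+1$, $W_{t+1}(1-\alpha_t)=W_t$ and $N\delta=\mu D^2/2$. We claim that
\begin{equation}
\label{e:inv}
q_t\le W_tf+\tfrac\mu2\|\cdot-x_0\|^2\ \text{ on }C,\qquad\min q_t\ge W_tf(x_t)-t\delta .
\end{equation}
This is clear for $t=0$. Convexity gives $q_{t+1}\le\psi_t\le q_t+(t+1)f$ on $C$, which propagates the first inequality. The second one propagates because
\[
\min q_{t+1}\ge\psi_t(v_t)-\delta\ge\min q_t+W_{t+1}f(x_{t+1})-W_tf(x_t)-\delta .
\]
Let $x_*$ solve \eqref{e:p} and let $c_t$ minimize $q_t$. Evaluating \eqref{e:inv} at $x_*$ yields
\begin{equation}
\label{e:est}
W_t\big(f(x_t)-f_*\big)+\tfrac\mu2\|x_*-c_t\|^2\le\tfrac\mu2D^2+t\delta\le\mu D^2\qquad(t\le N).
\end{equation}
Since $\mu D^2=N^2\varepsilon/2\le W_N\varepsilon$, we obtain $f(x_N)-f_*\le\varepsilon$.

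It remains to count oracle calls. By \eqref{e:est}, $\|\nabla q_t(v)\|=\mu\|v-c_t\|\le3\mu D$ for $v\in C$. Apply \eqref{e:type} at $(1-\alpha_t)x_t+\alpha_tv$ with increment $\alpha_td$, and enlarge the range of the projector by $\nabla q_t(v)$. Since $W_{t+1}\alpha_t^2\le2$, the $\mu$-strongly convex function $\psi_t$ is of type $(s+2,G_0,\Gamma)$ with $G_0=NG+3\mu D$ and $\Gamma=2\gamma+\mu$. We compute
\[
\frac\Gamma\mu=1+\frac{4\kappa}{N^2},\qquad\frac{\Gamma D^2}\delta=\frac{8\kappa}N+2N,\qquad
\frac{G_0^2}{\mu\delta}\le\frac{16G^2D^2}{N\varepsilon^2}+36N .
\]
In particular $\Lambda_0=\cO(\Lambda)$. By Proposition~\ref{p:sub}, the number of subgradient evaluations is of order
\[
NT=\cO\big(\Lambda\kappa/N+Ns\Lambda^2\big)=\cO\big(s\Lambda^2+\sqrt{s\kappa}\,\Lambda^{3/2}\big).
\]
In case (i) there are $\cO(\kappa+N^2+NT)$ LMO calls. This is $\cO(\kappa+s\Lambda^3)$, because $\sqrt{s\kappa}\,\Lambda^{3/2}\le\kappa+s\Lambda^3$. Case (ii) multiplies this count by $\cO(s\Lambda)$.
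\end{proof}

The usual proximal point argument extends Proposition~\ref{p:sub} to weakly convex objectives, such as robust phase retrieval. For comparison, the subgradient method has the bound $\cO(\varepsilon^{-4})$ for the guarantee below \cite{DD19}.

\begin{corollary}[Weakly convex objectives]
Let $f$ be of type $(s+1,G,\gamma)$ on $C$, and let $f+\frac\rho2\|\cdot\|^2$ be convex for some $\rho>0$. Using the LMO and
\[
\tO\Big(\big(s+\gamma/\rho\big)\big(1+\rho\,(f(x_0)-f_*)/\varepsilon^2\big)\Big)
\]
subgradient evaluations, one can find a point of $C$ within distance $\varepsilon/(2\rho)$ of some $\bar x\in C$ that satisfies $f'(\bar x;v-\bar x)\ge-\varepsilon\|v-\bar x\|$ for all $v\in C$.
\end{corollary}

\begin{proof}
The function $\psi=f+\rho\|\cdot-x_j\|^2$ is $\rho$-strongly convex and of type $(s+2,G+2\rho D,\gamma+\rho)$. Let $x_{j+1}$ be the point returned by Proposition~\ref{p:sub} for $\delta=\varepsilon^2/(16\rho)$. If $\psi(x_{j+1})<\psi(x_j)-\delta$, then $f$ has decreased by more than $\delta$. This happens at most $(f(x_0)-f_*)/\delta$ times. Otherwise the minimizer $\bar x$ of $\psi$ over $C$ satisfies $\frac\rho2\|x_j-\bar x\|^2\le2\delta$, that is, $2\rho\|x_j-\bar x\|\le\varepsilon$. The claim for $x_j$ follows from $\psi'(\bar x;v-\bar x)\ge0$.
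\end{proof}

\section{The strongly convex subproblem}
\label{sec:sub}

We run two cutting-plane searches against each other. One chooses the points $y$ at which subgradients are evaluated, and the other chooses the vectors $g$ passed to the LMO. In each round only one of them moves. This is what allows the two oracle counts to differ.

\subsection{A Gaussian center-of-gravity method}

A \emph{search of radius $R\ge3$} maintains a probability density $p$ on $\R^n$, initially the standard Gaussian. Let $u$ be the mean of $p$. A \emph{cut} with a vector $a$ replaces $p$ by the density proportional to
\[
w\mapsto p(w)\exp\big(-(1+\ip a{w-u})_+\big).
\]
As long as $\|u\|>2R$, the search applies \emph{automatic} cuts with $a=2u/(R\|u\|)$. Once $\|u\|\le2R$, it \emph{proposes} $u$ and waits for an \emph{external} cut.

This is a softened version of the classical center-of-gravity method \cite{NY83}. Its analysis follows mistake and regret bounds for Bayesian learners \cite{GNT04,KN04}. We use Gr\"unbaum's inequality in the following form: under a log-concave density, every closed halfspace that contains the mean has probability at least $1/e$ \cite[Lemma~5.12]{LV07}.

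\begin{lemma}
\label{l:search}
Every sequence of consecutive automatic cuts is finite. Suppose that the proposals $u_1,\dots,u_K$ received the external cuts $a_1,\dots,a_K$, and that
\begin{equation}
\label{e:margin}
\ip{a_i}{u_i-u_*}\ge\max\{2,\ 4a_i^\top\Sigma a_i\}\qquad(1\le i\le K)
\end{equation}
for some $u_*$ with $\|u_*\|\le R$ and some matrix $0\prec\Sigma\preceq I$. Then $K\le4(R^2+\log\det\Sigma^{-1})$.
\end{lemma}

\begin{proof}
Let $\pi$ be the Gaussian density with mean $u_*$ and covariance $\Sigma$. We track the relative entropy $E(p)=\int\pi\log(\pi/p)\ge0$. Initially
\[
E=\tfrac12\big(\|u_*\|^2+\operatorname{tr}\Sigma-n+\log\det\Sigma^{-1}\big)\le\tfrac12\big(R^2+\log\det\Sigma^{-1}\big).
\]
Automatic cuts also satisfy \eqref{e:margin}, since for them $\ip a{u-u_*}\ge2$ and $4\|a\|^2=16/R^2\le2$.

A cut with normalizing constant $\nu$ changes $E$ by $\log\nu+\mathbb E_{w\sim\pi}(1+\ip a{w-u})_+$. All densities that occur are log-concave. The factor applied by the cut is at most $1$ everywhere and at most $1/e$ on the halfspace $\ip a{w-u}\ge0$. Hence $\nu\le1-e^{-1}(1-e^{-1})$, and $\log\nu\le-1/4$.

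Put $\theta=\ip a{u-u_*}\ge2$ and $\zeta=\ip a{w-u_*}$. Then
\[
(1+\ip a{w-u})_+=(\zeta-(\theta-1))_+\le\frac{\zeta^2}{4(\theta-1)}\le\frac{\zeta^2}{2\theta}.
\]
The right-hand side has expectation $a^\top\Sigma a/(2\theta)\le1/8$. So every cut lowers $E$ by at least $1/8$, which bounds $K$.

For the first claim take $u_*=0$ and $\Sigma=I$. Then $E$ is finite after any finite sequence of cuts, and every automatic cut lowers it by at least $1/8$.
\end{proof}

The search does not use $u_*$ or $\Sigma$, so both may be chosen after the run. This is how it adapts to nonsmooth directions that it has not been given.

\subsection{Reducing the gap by a constant factor}

Let $\psi$ be $\mu$-strongly convex and $\Gamma\ge\mu$. Let $\hat v\in C$ and a minorant $q$ have gap $\Delta>0$, and put $\eta=\Delta/28$. Suppose that symmetric matrices $A\succeq B_0\succeq\Gamma I$ satisfy
\begin{equation}
\label{e:A}
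\psi(\hat v+d)\le\psi(\hat v)+\eta+\|d\|_A^2\qquad\text{for all }d\in\R^n .
\end{equation}
Algorithm~\ref{a:inner} is given $B_0$ but not $A$. When its estimate $B$ of $A$ turns out to be too small, it adds a rank-one term, in the spirit of space dilation \cite{Sh85}.

To state the algorithm, we translate and divide $\psi,q,\mu,\Gamma,A,B_0$ by $\eta$, so that
\begin{equation}
\label{e:norm}
\hat v=0\in C,\qquad\psi(0)=0,\qquad\eta=1,\qquad\min q=-28 .
\end{equation}
In these units we set
\[
r=\frac7{\sqrt\mu},\qquad\sigma=\frac1{\sqrt{2000\,\Gamma}},\qquad\beta=\frac1{2\sqrt\Gamma\,(D+2r)} .
\]
Since $\Gamma\ge\mu$, both $r/\sigma$ and $11/\beta$ exceed $3$.

\begin{algorithm}[ht]
\caption{Gap reduction, in the normalization \eqref{e:norm}}
\label{a:inner}
\begin{algorithmic}[1]
\STATE $B=B_0$, \ $\mathcal Q=\{q\}$, \ $\mathcal P=\{(0,0)\}$
\STATE Start a primal search of radius $r/\sigma$ and a dual search of radius $11/\beta$
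\LOOP
\STATE Let $u$, $u'$ be the primal and dual proposals, and put $y=\sigma u$, \ $g=\beta B^{1/2}u'$
\STATE Evaluate $\psi(y)$ and $h\in\partial\psi(y)$, unless $y$ is unchanged
\STATE Compute $v\in\argmin_C\ip g\cdot$ and $\ell=\psi(y)+\ip g{v-y}$
\IF{$\ell\ge-5$}
\STATE Add $q_{y,g}$ to $\mathcal Q$ and cut the primal search with $\sigma(h-g)$
\ELSE
\STATE Add $(y,v)$ to $\mathcal P$ and cut the dual search with $\beta B^{1/2}(y-v)$
\ENDIF
\IF{$\min_{x\in\R^n}\max_{q'\in\mathcal Q}q'(x)\ge-14$}
\STATE Return $0$ and a convex combination of $\mathcal Q$ with this minimal value \label{s:low}
\ENDIF
\STATE Over convex weights $\lambda$ on the pairs $(y_i,v_i)\in\mathcal P$, minimize\\ \qquad $U=\sum_i\lambda_i\psi(y_i)+9\|d\|_B^2$, \ where $d=\sum_i\lambda_i(v_i-y_i)$
\IF{$U\le-3$ and $\psi(d)\le1+9\|d\|_B^2$}
\STATE Return $\frac12\sum_i\lambda_iv_i$ and $q$ \label{s:up}
\ELSIF{$U\le-3$}
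\STATE With $h'\in\partial\psi(d)$, set $B\leftarrow B+h'h'^\top/\ip{h'}d$ and restart the dual search \label{s:upd}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The oracle is called at $d$ only if $U\le-3$.

\begin{lemma}
\label{l:phase}
Let $m=\log\det(A/\Gamma)$ and $J=\log_2(\det A/\det B_0)$, so that $J\le2m$. Algorithm~\ref{a:inner} returns a point of $C$ and a minorant with gap at most $\frac{27}{28}\Delta$. In the original units, it uses
\[
\cO\Big(\frac\Gamma\mu+m\Big)\ \text{subgradient evaluations}\quad\text{and}\quad
\cO\Big((1+J)\Big(\frac{\Gamma D^2}\Delta+\frac\Gamma\mu+m\Big)\Big)\ \text{LMO calls.}
\]
\end{lemma}

\begin{proof}
We work in the normalization \eqref{e:norm}. All proposals satisfy $\|y\|\le2r$ and $\|g\|_{B^{-1}}\le22$.

For any $y$ and $h\in\partial\psi(y)$, let $e=\ip hy-\psi(y)$. Then $e\ge0$ because $\psi(0)=0$. By convexity and \eqref{e:A}, $\ip hd-e\le\psi(d)\le1+\|d\|_A^2$ for all $d$. The choice $d=A^{-1}h/2$ gives
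\begin{equation}
\label{e:self}
\|h\|_{A^{-1}}^2\le4(e+1).
\end{equation}

\emph{Step 1: The output.} At the minimizer of $\max_{q'\in\mathcal Q}q'$, some convex combination of the gradients of the active quadratics vanishes. The same combination of these quadratics is the minorant required in Line~\ref{s:low}, and the new gap is at most $14$.

The point in Line~\ref{s:up} lies in $C$ because $0\in C$. It is the midpoint of $\sum_i\lambda_iy_i$ and $d$. Its value is therefore at most $\frac12(U+1)\le-1$, and the new gap is at most $27$.

\emph{Step 2: Updates of $B$.} Put $\hat A=A+B-B_0$. This matrix dominates $A$, the current $B$, and all earlier values of $B$. In Line~\ref{s:upd} we have
\[
\ip{h'}d\ge\psi(d)>1+9\|d\|_B^2 .
\]
Let $b=h'/\sqrt{\ip{h'}d}$. Since $\psi(d)>1$, inequality \eqref{e:self} at the point $d$ gives $\|b\|_{A^{-1}}^2\le4$. The Cauchy-Schwarz inequality gives $\|b\|_{B^{-1}}^2\ge\ip{h'}d/\|d\|_B^2>9$. Hence adding $bb^\top$ multiplies $\det B$ by more than $10$ and $\det\hat A$ by at most $5$. As $\det\hat A\ge\det B$, there are at most $J$ updates. At all times,
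\begin{equation}
\label{e:det}
\log\det(B/\Gamma)\le\log\det(\hat A/\Gamma)\le m+J\log5\le4m .
\end{equation}

\emph{Step 3: Primal cuts.} Consider a round that does not return in Line~\ref{s:low}, and let $x'$ minimize $\max_{q'\in\mathcal Q}q'$. Then $q'(x')<-14$ for all $q'\in\mathcal Q$. From $q(x')<-14$, $q(0)\le0$ and $\min q=-28$ we obtain
\[
\|x'\|\le\sqrt{28/\mu}+\sqrt{56/\mu}\le2r .
\]
We apply Lemma~\ref{l:search} with $u_*=x'/(2\sigma)$ and $\Sigma=\Gamma\hat A^{-1}$.

Take any primal cut $a=\sigma(h-g)$ made so far, with its data $u,y,v,\ell,e$. The affine function
\[
l(x)=\psi(y)+\ip h{x-y}+\ip g{v-x}
\]
satisfies
\[
l(y)=\ell\ge-5,\qquad l(x')\le q_{y,g}(x')<-14,\qquad l(0)=-e+\ip gv\le-e .
\]
The last inequality holds because $0\in C$. It follows that
\[
\ip a{u-u_*}=l(y)-l(x'/2)\ge2+e/2 .
\]
On the other hand, \eqref{e:self} and $\|g\|_{\hat A^{-1}}\le22$ give
\[
4a^\top\Sigma a=\frac{\|h-g\|_{\hat A^{-1}}^2}{500}\le\frac{8(e+1)+2\cdot22^2}{500}\le2+e/2 .
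\]
So \eqref{e:margin} holds. By \eqref{e:det}, the whole run has at most $1+4(r^2/\sigma^2+4m)=\cO(\Gamma/\mu+m)$ external primal cuts.

\emph{Step 4: Dual cuts.} Consider a round in which $U>-3$, and put $g_*=18Bd$. Optimality of the weights $\lambda$ on the simplex means that, for every $(y,v)\in\mathcal P$,
\begin{equation}
\label{e:dual}
\psi(y)+\ip{g_*}{v-y}\ge\sum_i\lambda_i\psi(y_i)+18\|d\|_B^2>-3+9\|d\|_B^2 .
\end{equation}
The pair $(0,0)$ yields $\|d\|_B^2<1/3$, and hence $\|g_*\|_{B^{-1}}^2<108<11^2$. We apply Lemma~\ref{l:search} to the current dual search, with $u_*=\beta^{-1}B^{-1/2}g_*$ and $\Sigma=\Gamma B^{-1}$.

Each of its external cuts $a=\beta B^{1/2}(y-v)$ had $\ell<-5$. By \eqref{e:dual},
\[
\ip a{u'-u_*}=\psi(y)+\ip{g_*}{v-y}-\ell>2,\qquad4a^\top\Sigma a=4\beta^2\Gamma\|y-v\|^2\le1 .
\]
A round with $U\le-3$ ends the current dual search. Therefore each dual search receives at most $1+4(121/\beta^2+4m)=\cO(\Gamma D^2+\Gamma/\mu+m)$ external cuts. By Step~2 there are at most $1+J$ dual searches.

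\emph{Step 5: Counting.} Every round makes one LMO call and one external cut, so the algorithm terminates. Subgradients are evaluated only at the start, after a primal cut, and at most $1+J$ times at a point $d$. Undoing the normalization turns $\Gamma D^2$ into $28\,\Gamma D^2/\Delta$ and leaves $\Gamma/\mu$, $m$ and $J$ unchanged.
\end{proof}

\subsection{Solving the subproblem}

\begin{proof}[Proof of Proposition~\ref{p:sub}]
Start with any $\hat v\in C$ and the minorant $q_{\hat v,0}$ from \eqref{e:minorant}. By \eqref{e:type}, every $h\in\partial\psi(\hat v)$ has $\|h\|\le G_0$. So the initial gap is $\|h\|^2/(2\mu)\le G_0^2/(2\mu)$. Repeat Algorithm~\ref{a:inner} while the gap $\Delta$ exceeds $\delta$.

Since $G_0\|Pd\|\le\eta+G_0^2\|Pd\|^2/(4\eta)$, condition \eqref{e:A} holds in each call with
\[
A=\Gamma I+\frac{G_0^2}{4\eta}P_{\hat v},\qquad m\le k\log\Big(1+\frac{7G_0^2}{\Gamma\delta}\Big)=\cO(k\Lambda_0).
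\]
By Lemma~\ref{l:phase} the gaps decrease geometrically. Hence there are $\cO(\Lambda_0)$ calls, and the sum of $1/\Delta$ over them is $\cO(1/\delta)$. For (i) take $B_0=A$, so that $J=0$. For (ii) take $B_0=\Gamma I$, so that $J=\cO(k\Lambda_0)$. Summing the bounds of Lemma~\ref{l:phase} completes the proof.
\end{proof}

\begin{remark}
Our bounds count oracle calls. The remaining work consists of linear algebra, convex quadratic programs, and means of explicit log-concave densities. Exact means are not needed. If $u$ is within $0.01$ standard deviations of the mean in every direction, each halfspace containing $u$ has probability at least $1/e-0.01$ \cite{LV07}, and $\log\nu\le-1/4$ still holds. Such points can be obtained by sampling \cite{LV07}. We have not optimized the constants, and we make no claim about practical performance.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

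The hard instances are maxima of at most $s$ convex functions $f_i$ with $2\gamma$-Lipschitz gradients and $\|\nabla f_i\|\le G$ on $C$. They are abs-smooth with at most $s$ switching variables and satisfy the hypotheses of Lemma~\ref{l:type}. Part (i) below is the sparsity argument of \cite{Ja13,La13}. Part (ii) combines the classical constructions of \cite{NY83,Ne04}.

\begin{theorem}
\label{t:lower}
Let $G\ge2\gamma D$ and $\varepsilon<GD/(2s)$, and put $\kappa=\gamma D^2/\varepsilon$. Consider a deterministic method which, in every dimension and on every such instance, returns $x\in C$ with $f(x)-f_*\le\varepsilon$.
\begin{enumerate}
\item[(i)] If it accesses $C$ only through $x_0$ and at most $K$ LMO calls, then $K+1\ge\max\{\kappa/4,\ s/2\}$. This holds even if $f$ is known.
\item[(ii)] If it accesses $f$ only through at most $K$ subgradient evaluations, then $K\ge\max\{s,\ \sqrt{s\kappa}/12\}$. This holds even if $C$ is a known ball.
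\end{enumerate}
\end{theorem}

\begin{proof}
(i) The convex hull of $x_0$ and the oracle answers is a feasible set consistent with these answers. So the output must lie in this hull. Let $C$ be the standard simplex scaled by $D/\sqrt2$, let $x_0$ be a vertex, and let the LMO return vertices. Then the output has at most $K+1$ nonzero entries.

For $f=\gamma\|\cdot\|^2$ and $n=2(K+1)$, its error is at least $\gamma D^2/(4(K+1))$. For $f=G\max_ix_i$ and $n=s$, its error is at least $GD/(\sqrt2\,s)>\varepsilon$ if $K+1\le s/2$.

(ii) Let $C$ be the ball of radius $D/2$ about $0$, with $n$ sufficiently large. We build $f$ from orthonormal vectors that are fixed during the run. When a vector is fixed, it is chosen orthogonal to all query points so far. The vectors left at the end are chosen orthogonal to all query points and to the output.

First let $f=G\max_{i\le s}\ip{u_i}\cdot$. At the $t$-th query we fix $u_t$. The maximum is then attained by some $i\le t$, and we answer with $Gu_i$. If $K<s$, the output is orthogonal to $u_s$ and has value at least $0$. But $f_*=-GD/(2\sqrt s)<-\varepsilon$. Hence $K\ge s$.

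Now let $p$ be a positive integer with $p^2<\kappa/(32s)$, and let $c=D/(2\sqrt{sp})$. For $w\in\R^{2p-1}$ define
\[
\chi(w)=\frac\gamma4\sum_{j=0}^{2p-1}(w_j-w_{j+1})^2,\qquad\text{where }w_0=c,\quad w_{2p}=0 .
\]
The gradient of $\chi$ is $2\gamma$-Lipschitz. Its minimum is $\gamma c^2/(8p)$. This is attained at $w_j=c(1-j/(2p))$, a vector of squared norm at most $pc^2$. If $w_p=0$, then $\chi(w)\ge\gamma c^2/(4p)$. If $w$ is supported on the first $j$ coordinates, then $\nabla\chi(w)$ is supported on the first $j+1$. Put
\[
f=\max_{i\le s}f_i,\qquad f_i(x)=\chi\big(\ip{u_{i,1}}x,\dots,\ip{u_{i,2p-1}}x\big).
\]
The $f_i$ have a common minimizer of squared norm at most $spc^2=D^2/4$. Hence $f_*=\gamma c^2/(8p)$, and $\|\nabla f_i\|\le2\gamma D\le G$ on $C$.

At a query, all values $f_i$ are determined by the vectors fixed so far. We choose a maximizing index $i$, fix the next vector of the $i$-th chain if one is left, and answer with $\nabla f_i$. If $K<sp$, some chain ends with fewer than $p$ fixed vectors. The output is then orthogonal to its vector $u_{i,p}$, and the error is at least
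\[
\frac{\gamma c^2}{8p}=\frac{\gamma D^2}{32sp^2}>\varepsilon .
\]
Hence $K\ge sp$. With $X=\sqrt{\kappa/(32s)}$, the two constructions give $K\ge s\max\{1,\lceil X\rceil-1\}\ge sX/2\ge\sqrt{s\kappa}/12$.
\end{proof}

\section{Summary and outlook}
\label{sec:final}

Up to logarithmic factors, minimizing a convex abs-smooth function takes $\kappa+s$ linear minimizations when its abs-linearization is available. It takes $s+\sqrt{s\kappa}$ subgradients for deterministic methods that treat it as a black box. The exponentially many pieces of the model play no role in either bound. The proofs use only that the model depends on $s+1$ linear forms. They therefore apply equally to every convex function that is a Lipschitz function of $s+1$ functions with Lipschitz gradients.

Three questions remain open. First, the black-box variant needs $\tO(s)$ times as many LMO calls as the variant with abs-linearizations, because it restarts the dual search. We do not know whether this loss is necessary. Second, a practical method would need a cheaper substitute for the centers of gravity. Third, our upper bounds rely on convexity or weak convexity through \eqref{e:self}, and they do not cover general nonconvex abs-smooth functions.

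\end{document}
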